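\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Minimum Number of Parity Checks for Asymptotically Optimal
LP Decoding of Good Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this correspondence, we ask how many rows a parity-check matrix of
an asymptotically good binary code must have if linear programming
(LP) decoding is to match maximum-likelihood decoding on the Gaussian
channel at high signal-to-noise ratio. First, we prove a bound on the
minimum pseudo-weight that needs no assumption on row weights, column
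weights or girth. It shows that a long code of fixed positive rate with
minimum pseudo-weight $\delta n$ needs more checks than bits, by a
margin of order at least $\delta n/\ln(1/\delta)$ for small $\delta$.
In particular, square matrices never suffice. Then, for every small
$\varepsilon$ and all large $n$, we give a random construction of
low-density matrices with at most $(1+\varepsilon)n$ rows, code rate at
least $1-\varepsilon$, and minimum pseudo-weight at least
$\varepsilon n/\ln^{10}(1/\varepsilon)$. Consequently, among long codes
of rate at least $R\in(0,1)$ and relative distance at least $\delta$,
the least number of rows giving asymptotically optimal LP decoding is
$(1+\delta^{1+o(1)})n$ as $\delta\to0$. Up to logarithmic factors in
the excess over $n$, this answers the extremal form of a problem of Xia
and Fu for good codes.
\end{abstract}

{\bf Index Terms:}\quad Fundamental cone, LDPC codes, LP decoding,
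pseudo-codeword redundancy, pseudo-weight, redundant parity checks.

\section{Introduction}

The linear programming (LP) decoder of Feldman, Wainwright and Karger
\cite{fwk} depends on the parity-check matrix $H$ chosen for a code. On
the additive white Gaussian noise (AWGN) channel, its behavior at high
signal-to-noise ratio (SNR) is governed by the minimum pseudo-weight
$d_P(H)$, which is at most the minimum distance \cite{kv,vk}. Xia and
Fu \cite{xf} exhibited several families of low-density parity-check
(LDPC) codes for which LP decoding is asymptotically optimal, that is,
as good as maximum-likelihood decoding when the SNR grows. None of
these families has both positive rate and linear distance. Xia and Fu
asked whether every code has a matrix with this optimality property,
and how few rows such a matrix can have.

Zumbr\"agel, Skachek and Flanagan \cite{zsf} answered the first
question negatively. They called the least number of rows with
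$d_P(H)=d$ the AWGN pseudo-codeword redundancy of an $[n,k,d]$ code,
and proved that it is infinite for most codes. The general lower bounds
that they record are $n-k$ and the stopping redundancy. Koetter and
Vontobel \cite{kv}, \cite[Section 7]{vk} showed that $d_P(H)$ is
sublinear for regular matrices whose column weight, at least $3$, is
smaller than their fixed row weight. For these matrices LP decoding has
error exponent zero \cite{fkv}. On the binary symmetric channel, in
contrast, expander codes with fewer checks than bits have linear
pseudo-weight \cite{fmssw,ks}.

In this correspondence, we address the second question for
asymptotically good codes, minimizing over both the code and the
matrix. To first order the answer is $n$, whatever the rate. Moreover,
the number of rows needed \emph{beyond} $n$ is the required
pseudo-weight $\delta n$ itself, up to powers of $\ln(1/\delta)$ and a
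factor depending on the rate. Section 2 fixes the notation. Section 3
states the results and gives examples. Section 4 contains the proofs,
and Section 5 lists some problems that remain.

\section{Preliminaries}

Let $H$ be an $m\times n$ parity-check matrix, possibly with dependent
rows, of a binary $[n,k,d]$ code with $k\ge1$. Let $I$ be the set of
columns. We identify a row with its support $h\subseteq I$, counting
repeated rows separately. We write $\one$ for the all-one vector and
$y_+=\max(y,0)$. Maxima, minima and absolute values of vectors are
taken coordinatewise.

\begin{Definition}
The fundamental cone $K(H)$ consists of the nonnegative vectors
$\x\in\mathbb R^I$ such that
\begin{equation}\label{cone}
x_i\le\sum_{l\in h\setminus\{i\}}x_l
\qquad\text{for every row $h$ and every $i\in h$.}
\end{equation}
Its elements are called pseudo-codewords. The (AWGN) pseudo-weight of
$\x\ne\mathbf0$ is $w_P(\x)=\|\x\|_1^2/\|\x\|_2^2$. Its minimum over
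$K(H)\setminus\{\mathbf0\}$ is $d_P(H)$, and $B_P(H)$ is the number of
rays on which this minimum is attained.
\end{Definition}

Codewords lie in $K(H)$, so $d_P(H)\le d\le n$. Let $A_d$ be the number
of codewords of weight $d$. As in \cite{xf}, LP decoding with $H$ is
\emph{asymptotically optimal} if $d_P(H)=d$ and $B_P(H)=A_d$.

\begin{Definition}
Let $\rho(n,R,\delta)$ be the least number of rows of a parity-check
matrix with asymptotically optimal LP decoding, over all binary linear
codes of length $n$, rate at least $R$ and distance at least
$\delta n$.
\end{Definition}

The next lemma follows at once from (\ref{cone}) and the triangle
inequality. Part (ii) is the signed form of \cite[Lemma 11]{dsv}.

\begin{Lemma}\label{basic}
{\rm(i)} If $\x,\mathbf y\in K(H)$ and $t\ge0$, then
$\max(\x,\mathbf y)$ and $\min(\x,t\one)$ lie in $K(H)$.

{\rm(ii)} Give arbitrary signs to the ones of $H$. If $\mathbf v$ is in
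the real kernel of the resulting matrix, then $|\mathbf v|\in K(H)$.
\end{Lemma}

\section{Main Results}

The first theorem holds for arbitrary matrices. We have not tried to
optimize its constants.

\begin{Theorem}\label{upper}
Let $H$ be an $m\times n$ parity-check matrix of a binary linear code
of dimension $k\ge1$, and let $L$ be an integer with
$1\le L\le3\ln n$. If $m\le n+k/(2500L)$, then
\begin{equation}\label{main}
d_P(H)\le\frac{540\,n}{L}\,\ln\frac{5000\,Ln}{k}.
\end{equation}
\end{Theorem}

\begin{Corollary}\label{rows}
Let $H$ be as in Theorem \ref{upper}.

{\rm(i)} If $m\le n$ and $n\ge3$, then
$d_P(H)=O\bigl(n\ln(\frac nk\ln n)/\ln n\bigr)$.

{\rm(ii)} There is an absolute constant $c_0>0$ with the following
property. If $R,\delta\in(0,1)$, $n\ge n_0(R,\delta)$, $k\ge Rn$ and
$d_P(H)\ge\delta n$, then
\[
m\ge n+\frac{c_0\,\delta k}{\ln(2/(R\delta))}.
\]
\end{Corollary}

For (i), take $L=\lfloor3\ln n\rfloor$. For (ii), take
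$L=\lceil c_1\delta^{-1}\ln(2/(R\delta))\rceil$, where the absolute
constant $c_1$ is so large that the right side of (\ref{main}) is less
than $\delta n$. Then $m>n+k/(2500L)$. In particular, (ii) is a lower
bound on the AWGN pseudo-codeword redundancy of every long code of rate
at least $R$ and distance at least $\delta n$.

\begin{Example}
Many of the asymptotically optimal examples in \cite{xf} use square
matrices, among them the projective plane codes and the $LU(3,q)$
codes. By Corollary \ref{rows}(i), square matrices of codes of fixed
positive rate have $d_P(H)=O(n\ln\ln n/\ln n)$, however irregular or
dense they are. Hence no family of square matrices makes LP decoding
asymptotically optimal for good codes.
\end{Example}

\begin{Example}
The dimension has to enter Theorem \ref{upper}, since the repetition
code has $d_P(H)=n$ with $n-1$ rows. More generally, repeating every
coordinate of a code equally often, by means of checks of weight two,
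leaves $m-n$, $k$ and $d_P(H)/n$ unchanged.
\end{Example}

The second theorem shows that, at fixed rate, Corollary \ref{rows}(ii)
is sharp up to a power of $\ln(1/\delta)$.

\begin{Theorem}\label{lower}
For every sufficiently small $\varepsilon>0$ and every
$n\ge n_0(\varepsilon)$, there is a binary $[n,k,d]$ code with an
$m\times n$ parity-check matrix $H$ such that
\[
m\le(1+\varepsilon)n,\quad k\ge(1-\varepsilon)n,\quad
d_P(H)=d\ge\frac{\varepsilon n}{\ln^{10}(1/\varepsilon)},\quad
B_P(H)=A_d.
\]
The row and column weights of $H$ are bounded in terms of $\varepsilon$
alone.
\end{Theorem}

\begin{Remark}
The substance of Theorem \ref{lower} is the bound on $d_P(H)$ with so
few rows. The equalities $d_P(H)=d$ and $B_P(H)=A_d$ are arranged
afterwards by a direct sum with a repetition code. Since $H$ has binary
rank at most $\varepsilon n$, the pseudo-weight is also within a
polylogarithmic factor of the Singleton bound.
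\end{Remark}

Corollary \ref{rows}(ii) with $\delta\le R/2$, and Theorem \ref{lower}
with $\varepsilon=\delta\ln^{10}(1/\delta)$, give the following.

\begin{Corollary}\label{rho}
Let $0<R<1$, $0<\delta<\delta_0(R)$ and $n\ge n_0(R,\delta)$. Then
\[
\frac{c_0R\,\delta}{2\ln(1/\delta)}\le
\frac{\rho(n,R,\delta)}{n}-1\le\delta\ln^{10}(1/\delta).
\]
The same bounds hold if asymptotic optimality is replaced by the weaker
requirement $d_P(H)\ge\delta n$.
\end{Corollary}

\begin{Remark}
The threshold $m=n$ is also visible at fixed SNR. With signals $\pm1$,
the region where LP decoding fails is a union of half-spaces, the
nearest being at distance $\sqrt{d_P(H)}$ from the transmitted point
\cite{fkv}. At fixed positive rate and with $m\le n+o(n)$, Corollary
\ref{rows}(ii) gives $d_P(H)=o(n)$. The error probability is then at
least $e^{-o(n)}$ at every SNR. For the matrices of Theorem
\ref{lower}, it is $e^{-\Omega(n)}$ whenever the noise variance is less
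than $\varepsilon/\ln^{10}(1/\varepsilon)$.
\end{Remark}

\section{Proofs of Theorems \ref{upper} and \ref{lower}}

Symbols introduced in either subsection are local to it. We use three
standard facts.
\begin{itemize}
\item Hilbert's inequality \cite[Chapter IX]{hlp}: for real $c_j$,
\[
\sum_{j,j'\ge1}\frac{c_jc_{j'}}{j+j'-1}\le\pi\sum_{j\ge1}c_j^2 .
\]
\item The Efron--Stein inequality \cite[Theorem 3.1]{blm}: if $Z$ is a
bounded function of finitely many independent variables, and $Z_i$ is a
bounded function of all but the $i$-th, then
$\operatorname{Var}Z\le\sum_i\E(Z-Z_i)^2$.
\item The point-line incidence matrix of $PG(2,2^s)$ has binary rank
$3^s+1$ (see \cite{klf}).
\end{itemize}

\subsection*{A. Proof of Theorem \ref{upper}}

We first simplify $H$ by repeating three operations. We delete a zero
row. We delete a row of weight one together with its column. Viewing
the rows of weight two as edges on $I$, we delete one edge of a cycle.
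These operations preserve $k$ and $d_P(H)$, and do not increase the
number of rows minus the number of columns. Keeping the original values
of $m$ and $n$, we may thus assume that all rows have weight at least
two, that those of weight two form a forest, that $|I|\le n$, and that
there are at most $|I|+m-n$ rows. In particular, $\one\in K(H)$.

Put $\eta=1/L$, $\alpha=1+\eta$ and $p=2+\eta$. The first lemma reduces
the theorem to finding many approximate pseudo-codewords of small
$\ell_p$-norm.

\begin{Lemma}\label{spikes}
Let $M\ge1$ and $n^{-1/3}\le\sigma<1$. Suppose that $I_0\subseteq I$
has size at least $n/M$, and that for each $i\in I_0$ there is
$\g_i\in[0,1]^I$ with
\[
g_i(i)=1,\qquad\|\g_i\|_p^p\le M,\qquad\g_i+\sigma\one\in K(H).
\]
Then
\[
d_P(H)\le8\pi n\Bigl(\frac\eta2+\frac{1+2\ln M}{\ln(1/\sigma)}\Bigr).
\]
\end{Lemma}

\begin{proof}
Write $d_P=d_P(H)$. We may assume $M\le\sigma^{-1/2}$ and
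$d_P\ge8n\sigma^{1/2}$. Otherwise the claim follows from $d_P\le n$ or
from $\sigma^{1/2}\ln(1/\sigma)\le1$.

For $l\in I$, let $a_{l1}\ge a_{l2}\ge\cdots$ be the numbers $g_i(l)$,
$i\in I_0$. Given $t\in[\sigma,1]$, select each $i\in I_0$
independently with probability $t$. Let $\x$ be the maximum of the
selected $\g_i$, or $\mathbf0$ if none is selected, and let
$Z=\|\x\|_2^2$. Then $\E x_l=tf_l(t)$ and $\E Z=tG(t)$, where
\[
f_l(t)=\sum_ja_{lj}(1-t)^{j-1},\qquad
G(t)=\sum_{l,j}a_{lj}^2(1-t)^{j-1}\ge|I_0|.
\]
Hence $\E Z\ge\sigma^{3/2}n\ge\sqrt n$. By H\"older's inequality,
$\|\g_i\|_2^2\le Mn^{1/3}\le\sqrt n$.

Let $Z_i$ be the value of $Z$ when $i$ is removed from the selection.
We have $0\le Z-Z_i\le\sqrt n$. Also $\sum_i(Z-Z_i)\le Z$, because each
coordinate of $\x$ changes for at most one $i$. By the Efron--Stein
inequality, $\E Z^2\le2(\E Z)^2$. H\"older's inequality then gives
\[
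(\E\sqrt Z)^2\ge(\E Z)^3/\E Z^2\ge tG(t)/2 .
\]

By Lemma \ref{basic}(i), $\x+\sigma\one\in K(H)$, so
$\sqrt{d_PZ}\le\|\x\|_1+\sigma n$. Taking expectations and squaring,
\[
\tfrac12d_P\,tG(t)\le2nt^2\sum_lf_l(t)^2+2\sigma^2n^2 .
\]
Since $d_P\,tG(t)\ge8\sigma^2n^2$, we obtain
$d_PG(t)/t\le8n\sum_lf_l(t)^2$. For $s\in[\sigma,1]$, Hilbert's
inequality yields
\[
\sum_l\int_s^1f_l(t)^2dt
=\sum_{l,j,j'}\frac{a_{lj}a_{lj'}(1-s)^{j+j'-1}}{j+j'-1}\le\pi G(s).
\]
Put $\theta=d_P/(8\pi n)$ and $F(s)=\int_s^1G(t)\,dt/t$. We have shown
that $\theta F\le G$ on $[\sigma,1]$, so $s^\theta F(s)$ is
nonincreasing there. If $\sigma\le e^{-1/\theta}$, comparison with
$F(e^{-1/\theta})\ge|I_0|/\theta$ gives
\[
G(\sigma)\ge|I_0|\,\sigma^{-\theta}/e .
\]
If $\sigma>e^{-1/\theta}$, the same bound follows from $G\ge|I_0|$. On
the other hand, H\"older's inequality gives
\[
G(\sigma)\le(Mn)^{2/p}(n/\sigma)^{\eta/p}\le Mn\,\sigma^{-\eta/2}.
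\]
Thus $\sigma^{-\theta}\le eM^2\sigma^{-\eta/2}$, which is the claim.
\end{proof}

To obtain such vectors, we use a weighted form of the canonical
completion of \cite{kv}, in which rows of weight at least three may be
slightly violated. Put $\lambda=(3/2)^{L-1}/8$. Let
$z_h=\lambda^{-1/\alpha}$ if $|h|\ge3$, and $z_h=0$ if $|h|=2$. For
$i\in h$, consider the equations
\begin{equation}\label{rec}
X_{ih}=1+\sum_{h'\ni i,\ h'\ne h}Y_{h'i},\qquad
Y_{hi}=\Bigl(z_h+\sum_{l\in h\setminus\{i\}}X_{lh}^{-1/\alpha}
\Bigr)^{-\alpha}.
\end{equation}
With $\alpha=1$ they would be the monomer--dimer recursion on a tree
(see \cite{hl}). The choice $\alpha>1$ is what allows us to pass $m=n$.

Iterating (\ref{rec}) from $X\equiv1$ gives a nondecreasing sequence.
We have $Y_{hi}\le\lambda$ if $|h|\ge3$, and $Y_{hi}=X_{lh}$ if
$h=\{i,l\}$. As the rows of weight two form a forest, all iterates are
at most $n(1+\lambda m)$. They therefore converge to a finite solution,
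which we fix. Define
\[
T_i=1+\sum_{h\ni i}Y_{hi},\quad z_{ih}=X_{ih}^{-1/\alpha},\quad
Z_h=z_h+\sum_{i\in h}z_{ih},\quad u=\sum_{i\in I}\frac1{T_i}.
\]

\begin{Lemma}\label{walks}
For each $i\in I$ there is $\g_i\in[0,1]^I$ with $g_i(i)=1$ and
$\|\g_i\|_p^p\le T_i$, such that $\g_i+\sigma\one\in K(H)$ whenever
$\sigma\ge(T_i/\lambda)^{1/p}$.
\end{Lemma}

\begin{proof}
Consider the non-backtracking walks in the Tanner graph that start at
$i$ and end at a column. Give the trivial walk the value $1$. Suppose
that a walk of value $v$ ends at $l$, and let $h\ni l$ be a row other
than the last row of the walk. Give its extension through $h$ to
$l'\in h\setminus\{l\}$ the value $vz_{l'h}/(Z_h-z_{lh})$, and call
$vz_h/(Z_h-z_{lh})$ the loss at this step. These values and the loss
add up to $v$.

Assign the cost $T_i$ to the trivial walk, and the cost $v^pX_{lh}$ to
a walk of value $v$ that enters its endpoint $l$ through $h$. Since
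$p-\alpha=1$, the costs of the extensions in the step above, together
with $\lambda(\text{loss})^p$, add up to
$v^p(Z_h-z_{lh})^{-\alpha}=v^pY_{hl}$. By (\ref{rec}), the cost of a
walk equals $v^p$ plus the sum of these amounts over its possible next
rows. Summing over walks of bounded length and passing to the limit,
\[
\sum(\text{value})^p+\lambda\sum(\text{loss})^p\le T_i .
\]
In particular, every loss is at most $\sigma$.

Let $g_i(l)$ be the supremum of the values of the walks ending at $l$,
or $0$ if there are none. Then $g_i(i)=1$ and $\|\g_i\|_p^p\le T_i$.
Take $l\in h$ and a walk of value $v$ ending at $l$. If it arrives
through $h$, its previous column $l'\in h\setminus\{l\}$ has
$g_i(l')\ge v$. Otherwise it extends through $h$. In both cases
$v\le\sum_{l'\in h\setminus\{l\}}g_i(l')+\sigma$, and the term $\sigma$
can be omitted if $|h|=2$. Hence $\g_i+\sigma\one$ satisfies
(\ref{cone}).
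\end{proof}

Lemma \ref{walks} is enough when $u$ is large. We next show that a
small $u$ forces $H$ to be nearly block triangular. Put
\[
\gamma_{hi}=Y_{hi}/T_i,\qquad D_h=1-\sum_{i\in h}\gamma_{hi},\qquad
D=\sum_hD_h .
\]
Since $1/T_i+\sum_{h\ni i}\gamma_{hi}=1$ for every $i$, we have
\begin{equation}\label{count}
D\le u+m-n .
\end{equation}

\begin{Lemma}\label{row}
Number the columns of a row $h$ so that $z_{1h}\ge z_{2h}\ge\cdots$.
Then $T_1\le T_2\le\cdots$, and
\begin{equation}\label{cross}
0\le\sum_{i\in h}\gamma_{hi}\ln(T_i/T_1)\le2LD_h .
\end{equation}
If $|h|\ge3$, and either $T_3\le\frac32T_1$ or $T_1\ge8\lambda$, then
$D_h\ge1/(600L)$.
\end{Lemma}

\begin{proof}
Put $a_i=z_{ih}/Z_h$, $b=1-a_1$ and $s=\min(a_1,b)\le1/2$. Then
$\sum_{i\ge2}a_i\le b$, and $a_i\le s$ for $i\ge2$. From
$T_i=X_{ih}+Y_{hi}$ we get $T_i=Z_h^{-\alpha}\psi(a_i)$ and
$\gamma_{hi}=f(a_i)$, where
\[
\psi(a)=a^{-\alpha}+(1-a)^{-\alpha},\qquad
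f(a)=\frac{a^\alpha}{a^\alpha+(1-a)^\alpha}.
\]
On $(0,1/2]$, the function $\psi$ decreases and $a^\alpha\psi(a)$
increases. Also $\psi(a_1)=\psi(s)$. Thus $T_1\le T_2\le\cdots$, and
$T_i/T_1\le(s/a_i)^\alpha$ for $i\ge2$.

Let $\varphi(a)=f(a)/a$. Then $\varphi(a)/a^\eta$ increases on
$(0,1/2]$, and $\varphi(1/2)=1$. We have
$1-f(a_1)=f(b)\ge b\varphi(s)$: this is an equality if $b\le1/2$, and
otherwise $f(b)\ge b$. Consequently,
\begin{equation}\label{deficit}
D_h\ge\sum_{i\ge2}a_i\bigl(\varphi(s)-\varphi(a_i)\bigr)
\ge\eta\sum_{i\ge2}f(a_i)\ln(s/a_i).
\end{equation}
As $\alpha\le2$, this proves (\ref{cross}).

For the last assertion, suppose first that $a_1\le2/5$. Then
$\sum_if(a_i)\le\varphi(2/5)\le(4/5)^\eta$, so $D_h\ge\eta/5$.

Now let $a_1>2/5$. Since $Z_h\ge\lambda^{-1/\alpha}$, we have
$T_1\le(5/2)^\alpha\lambda+\lambda<8\lambda$. The hypothesis therefore
says that $\psi(a_3)\le\frac32\psi(a_1)$. With $a_3\le b/2$, this gives
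$2\le\frac32(1+(b/a_1)^\alpha)$. Hence $b\ge a_1/3$ and $s\ge1/4$. It
also gives $a_3^{-\alpha}\le3s^{-\alpha}$, so $a_3\ge1/12$ and
$f(a_3)\ge a_3^2\ge1/144$. Finally, $s/a_3\ge2s/b\ge4/3$. The term
$i=3$ of (\ref{deficit}) is thus at least
$\eta\ln(4/3)/144>\eta/600$.
\end{proof}

The next lemma is the step that uses the binary dimension $k$.

\begin{Lemma}\label{space}
If $D\le k/(1250L)$, there is a subspace $V\subseteq\mathbb R^I$ of
dimension at least $k/(4L)$ such that $|\mathbf v|\in K(H)$ for all
$\mathbf v\in V$.
\end{Lemma}

\begin{proof}
For $\xi\in[0,1)$, define the levels of columns and rows by
\[
\ell(i)=\min\bigl(L,\lfloor\xi+\log_{3/2}T_i\rfloor\bigr),\qquad
\ell(h)=\min_{i\in h}\ell(i).
\]
They lie in $\{0,\dots,L\}$. If $\xi$ is uniform and $T_i\ge T_l$, the
expectation of $\ell(i)-\ell(l)$ is at most $\log_{3/2}(T_i/T_l)$. By
(\ref{cross}), we can fix $\xi$ so that
\begin{equation}\label{shift}
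\sum_h\sum_{i\in h}\gamma_{hi}\bigl(\ell(i)-\ell(h)\bigr)\le5LD .
\end{equation}

Let $H_j$ be the submatrix formed by the rows and columns of level $j$,
and let $\nu_j$ be the dimension of its binary kernel. The matrix $H$
is block triangular with diagonal blocks $H_j$. Its rank is at least
the sum of their ranks, so $\sum_j\nu_j\ge k$.

Let $b_j$ be the number of rows of $H_j$ of weight at least three. Such
a row has $T_3\le\frac32T_1$ if $j<L$, and $T_1\ge8\lambda$ if $j=L$.
By Lemma \ref{row}, $\sum_jb_j\le600LD$.

Let $e_j$ be the number of rows of level less than $j$, minus the
number of columns of level less than $j$. Thus $e_0=0$. Using
$D_h+\sum_i\gamma_{hi}=1$, $D_h\ge0$ and $\sum_h\gamma_{hi}\le1$, we
find
\[
e_j\le D+\sum_{h:\ \ell(h)<j}\ \ \sum_{i\in h:\ \ell(i)\ge j}
\gamma_{hi}.
\]
By (\ref{shift}), $\sum_{j=0}^Le_j\le6LD$.

Fix $j$. In each row of $H_j$ of weight two, change one of its two ones
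to $-1$. Let $V_j$ consist of the real kernel vectors of this signed
version of $H$ that vanish on all levels above $j$. By Lemma
\ref{basic}(ii), their absolute values lie in $K(H)$.

The signed rows of $H_j$ of weight at most two have the same rank over
$\mathbb R$ as over $\mathbb F_2$. Indeed, over either field they
require a vector to be constant on the components of a graph, and zero
on specified components. Each other row of level at most $j$ imposes at
most one further condition, and rows of higher level impose none. Hence
$\dim V_j\ge\nu_j-b_j-e_j$. Summing over $j$,
\[
\sum_{j=0}^L\dim V_j\ge k-606LD\ge k/2 .
\]
One of the spaces $V_j$ therefore has dimension at least $k/(4L)$.
\end{proof}

We can now finish the proof. Put $M=5000Ln/k$ and $\sigma=e^{-L/10}$,
so that $\sigma\ge n^{-1/3}$. If $M>e^{L/20}$, the right side of
(\ref{main}) exceeds $n$ and there is nothing to prove. Otherwise
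$L>170$, and
\[
M/\lambda\le12e^{L/20}(2/3)^L\le\sigma^3\le\sigma^p .
\]
We use twice the following observation. If at most $n$ numbers in
$[0,1]$ have sum $r$, then at least $r/2$ of them are at least
$r/(2n)$.

Suppose that $u\ge k/(2500L)$. Applying the observation to the numbers
$1/T_i$, we find at least $n/M$ columns with $T_i\le M$. Lemma
\ref{walks} then supplies the vectors required by Lemma \ref{spikes}.

Suppose that $u<k/(2500L)$. By (\ref{count}) and the hypothesis on $m$,
Lemma \ref{space} applies. Let $P$ be the orthogonal projection onto
$V$. Its trace is at least $k/(4L)$, so at least $n/M$ columns have
$P_{ii}\ge1/M$. For these, put
$\g_i=\min(\one,|P\mathbf e_i|/P_{ii})$, where $\mathbf e_i$ is the
$i$-th unit vector. Then $\g_i\in K(H)$, $g_i(i)=1$, and
$\|\g_i\|_p^p\le\|\g_i\|_2^2\le1/P_{ii}\le M$.

In both cases Lemma \ref{spikes} gives
\[
d_P(H)\le\frac{8\pi n}{L}(10.5+20\ln M)\le\frac{540\,n}{L}\ln M,
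\]
because $M\ge5000$. This proves Theorem \ref{upper}.

\subsection*{B. Proof of Theorem \ref{lower}}

The construction places local codes on random partitions of the columns,
following Gallager \cite{gal} and Tanner \cite{tan}. High-rate local
codes from finite geometry were used in expander codes by Hemenway,
Ostrovsky and Wootters \cite{how}, and constraints at many scales were
used for real subspaces by Guruswami, Lee and Razborov \cite{glr}. Here
the scales must be combined so that only an $O(\varepsilon)$ fraction
of the rows is wasted.

Choose $\omega=2^{-\ell}$, with $\ell$ an integer, such that
$\varepsilon/128<\omega\le\varepsilon/64$. Put $Q=\omega^{-10}$.
Throughout, $\ell$ is sufficiently large and the constants in
$O(\cdot)$ are absolute. Until the last paragraph, $n$ is a large
multiple of $64Q^6$.

A \emph{template} has $\Delta$ points and some lines of size $q$. Each
point lies on $j$ lines, which meet only in that point. We use two
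kinds. A \emph{plain} template is a single line, so $\Delta=q$ and
$j=1$. A \emph{net} template is the affine plane over $\mathbb F_q$
with $j$ of its parallel classes, so $\Delta=q^2$.

A \emph{layer} assigns the $n$ columns, by a uniformly random
bijection, to the points of $n/\Delta$ disjoint copies of a template.
These copies are called \emph{blocks}, and each of their lines gives a
row. A \emph{class} consists of $c$ layers with the same template, and
so has $cjn/q$ rows. All layers are independent. Let $H$ consist of the
following classes.
\begin{itemize}
\item For each power of two $q\in[\ell^3/\omega,Q^2]$, a plain class
with $c=\lceil\omega q/\ell\rceil$.
\item For each of the $N=20\ell+1$ powers of two $q\in[Q,Q^3]$, a net
class with $j=\omega^3q$ and
$c=c_*=\lceil(1+10\omega)/(\omega^3N)\rceil$.
\end{itemize}
The plain classes have at most $40\omega n$ rows in total. Moreover,
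\begin{equation}\label{budget}
1+10\omega\le c_*N\omega^3\le1+11\omega,
\end{equation}
so $H$ has at most $(1+51\omega)n$ rows. Its row and column weights are
bounded in terms of $\ell$.

The matrix of a net block is a submatrix of the incidence matrix of
$PG(2,q)$, and thus has binary rank at most $2q^{1.59}$. The net
classes together have rank at most $2c_*NQ^{-0.41}n\le\omega n$. Hence
$H$ has binary rank at most $41\omega n$.

Put $\chi(y)=y\ln(en/y)$, with $\chi(0)=0$. This function is concave
and increasing on $[0,n]$. For a given class and $S,U\subseteq I$, let
$e(S,U)$ count the pairs $(B,l)$ such that the block $B$ contains
exactly one element $i$ of $S$, and $l\in U\setminus\{i\}$ lies on a
line of $B$ through $i$. Part (c) below is a discrepancy estimate of
the type used in \cite{fks}.

\begin{Lemma}\label{random}
For fixed large $\ell$, the following hold with probability tending to
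$1$ as $n\to\infty$.

{\rm(a)} Let $\theta=1/4$ for a plain class, and
$\theta\in\{1/4,\omega\}$ for a net class. Every $S\subseteq I$ with
$|S|\le\theta n/(16\Delta)$ meets at least $(1-\theta)c|S|$ blocks of
the class.

{\rm(b)} Every family of net blocks of total size $s\le n/(16Q)$ covers
at least $(1-1/Q)s$ columns.

{\rm(c)} For every class and all nonempty $S,U\subseteq I$ with
$|S|\le n/(64\Delta)$,
\[
e(S,U)\le4cjq|S||U|/n+2\chi(|S|)+2\chi(|U|).
\]
\end{Lemma}

\begin{proof}
(a) Let $|S|=s$, and reveal its $cs$ positions one at a time. Each
falls into a block already met with conditional probability at most
$2s\Delta/n$. The probability of at least $\theta cs$ such repeats is
at most $\beta^{\theta cs}$, where
$\beta=2es\Delta/(\theta n)\le1/e$. The number of sets $S$ is at most
$(en/s)^s\le(15\Delta/(\theta\beta))^s$. Our parameters satisfy
$\theta c\ge2+\ln(15\Delta/\theta)$, so the failure probability for
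size $s$ is at most $\beta^s$. The sum over $s$ tends to zero by
dominated convergence.

(b) Reveal the columns at the $s$ points of the family. Each repeats an
earlier column with conditional probability at most $2s/n$. The
probability of at least $s/Q$ repeats is at most $\beta^{s/Q}$, where
now $\beta=2eQs/n\le1/e$. There are at most $n$ net blocks, and the
family has at most $s/Q^2$ members. The number of families is therefore
at most
\[
(enQ^2/s)^{s/Q^2}\le(15Q^3/\beta)^{s/Q^2}\le\beta^{-s/(2Q)}.
\]
Again, $\sum_s\beta^{s/(2Q)}$ tends to zero.

(c) Fix $S$ and $U$, and condition on the positions of $S$. At most
$jq|S|\le n/64$ other points of each layer can contribute to $e(S,U)$.
Reveal their columns one at a time. Each lies in $U$ with conditional
probability at most $2|U|/n$, so
\[
\E\exp\bigl(e(S,U)\bigr)\le\exp\bigl(4cjq|S||U|/n\bigr).
\]
There are at most $\exp(\chi(s))$ sets of size $s$. By Markov's
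inequality, the failure probability for a class is at most
$\bigl(\sum_{s=1}^n\exp(-\chi(s))\bigr)^2$, which tends to zero.
\end{proof}

\begin{Lemma}\label{weight}
If {\rm(a)--(c)} hold, then $d_P(H)\ge\omega n/\ell^9$.
\end{Lemma}

\begin{proof}
Put $A=\ell^9/\omega\le\omega^{-2}$, and suppose that the claim fails.
Some pseudo-codeword then has mean $1$ and mean square greater than
$A$. Taking a convex combination with $\one\in K(H)$, we obtain
$\x\in K(H)$ with $\sum_lx_l=n$ and $\sum_lx_l^2=An$. Define
\[
U_t=\{l:x_l>t\},\qquad\mu(t)=\frac{t^2|U_t|}{n},
\]
\[
G(t)=\sum_l(x_l-t)_+,\qquad
F(t)=\frac{tG(t)}{n}=t\int_t^\infty\frac{\mu(v)}{v^2}\,dv .
\]
Then
\begin{equation}\label{apriori}
\mu(t)\le\min(t,A),\quad F(t)\le A,\quad
\int_0^\infty\mu(t)\frac{dt}t=\int_0^\infty F(t)\frac{dt}t=\frac A2 .
\end{equation}

\emph{Step 1: bounds at the scales of the row weights.}
Let $\Phi=\int_0^\infty\chi(|U_v|)\,dv$. Use Jensen's inequality on
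$[0,A]$, and $|U_v|\le An/v^2$ for $v>A$. This gives
$\Phi\le2n(\ln A+2)=O(\ell n)$.

Fix a class, a number $t\ge16q$, and a nonempty $S\subseteq U_t$ with
$|S|\le n/(64\Delta)$. By (a), at least $c|S|/2$ blocks contain exactly
one element of $S$. On each of the $j$ lines through that element, the
other columns satisfy $\sum\min(x_l,t)\ge t$, by (\ref{cone}). Since
$S\subseteq U_v$ for $v\le t$, property (c) gives
\[
\tfrac12cjt|S|\le\int_0^te(S,U_v)\,dv\le4cjq|S|+4\Phi .
\]
Hence
\begin{equation}\label{weak}
cjt|S|\le16\Phi=O(\ell n).
\end{equation}

For a plain class, we may take $t=64q$ and $S=U_t$, unless this set is
empty. This gives $\mu(64q)=O(\ell^2/\omega)$. Note that
$\mu(v)\le4\mu(t)$ for $t\le v\le2t$. Using also $\mu(t)\le t$ for
$t\le128\ell^3/\omega$, we get
\begin{equation}\label{low}
\int_0^{Q^2}\mu(t)\frac{dt}t=O(\ell^3/\omega).
\end{equation}

For a net class, take $t=\ell^3q$. If $U_t$ contained a set $S$ of size
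$n/(64q^2)$, the left side of (\ref{weak}) would be at least
$\ell^3n/(64N)$. This is impossible for large $\ell$. Therefore
$\mu(t)\le\ell^6$ on $[\ell^3Q,Q^3]$, and so
\begin{equation}\label{window}
F(b)\le\ell^6+Ab/Q^3\le\ell^6+1
\qquad(Q^{3/2}\le b\le Q^{5/2}).
\end{equation}

\emph{Step 2: an inequality between scales.}
From now on, $q$ ranges over the $N$ net classes. Fix $b\ge Q$. Call a
net block $B$ of order $q$ \emph{active} if its largest entry
$x_B=\max_{l\in B}x_l$ exceeds $qb$. Let $r_l$ be the number of active
blocks containing the column $l$.

Apply (\ref{cone}) to the $j=\omega^3q$ lines through a largest entry
of an active block. This gives
$\sum_{l\in B}(x_l-b)_+\ge\omega^3q(x_B-qb)$. Within the class of order
$q$, the sum $\sum_B(x_B-qb)_+$ is the integral over $v\ge qb$ of the
number of blocks meeting $U_v$. For these $v$ we have
$|U_v|\le An/(qb)^2\le\omega n/(16q^2)$, so (a) applies with
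$\theta=\omega$. Thus
\begin{equation}\label{below}
\sum_lr_l(x_l-b)_+\ge(1-\omega)c_*\omega^3\sum_qqG(qb).
\end{equation}

The total size $s$ of the active blocks satisfies
\[
s\le c_*\sum_qq^2|U_{qb}|=\frac{c_*n}{b^2}\sum_q\mu(qb)
\le\frac{c_*NAn}{Q^2}\le\frac n{16Q}.
\]
By (b), $\sum_l(r_l-1)_+\le s/Q$. Also $r_l\le c_*N\le2\omega^{-3}$.
Put $W=\omega^{-5}$. Since $(x_l-b)_+\le Wb+(x_l-Wb)_+$, we obtain
\begin{equation}\label{above}
\sum_lr_l(x_l-b)_+\le G(b)+Wbs/Q+c_*NG(Wb).
\end{equation}

Combine (\ref{below}) and (\ref{above}), multiply by $b/n$, and use
(\ref{budget}). The result is
\begin{equation}\label{renew}
\frac{1+8\omega}{N}\sum_qF(qb)\le F(b)+E(b)\qquad(b\ge Q),
\end{equation}
where
\[
E(b)=2\omega^2\Bigl(F(Wb)+\frac1N\sum_q\mu(qb)\Bigr).
\]
By (\ref{apriori}) and $A\le\omega^{-2}$, we have $E(b)\le4$ and
$\int_0^\infty E(b)\,db/b\le2$.

\emph{Step 3: summation over the scales.}
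Every $t\in[Q^{5/2},Q^{9/2}]$ can be written as $qb$ with
$Q^{3/2}\le b\le2Q^{3/2}$. Hence (\ref{window}) and (\ref{renew}) show
that $F=O(\ell^7)$ on all of $[Q^{3/2},Q^{9/2}]$. Now integrate
(\ref{renew}) over $b\ge Q^{3/2}$ with respect to $db/b$. As
$q\le Q^3$, this yields
\[
8\omega\int_{Q^{9/2}}^\infty F(b)\frac{db}b
\le\int_{Q^{3/2}}^{Q^{9/2}}F(b)\frac{db}b+2=O(\ell^8).
\]
Finally, use $x^2\le2\min(x,t)^2+2(x-t)_+^2$ with $t=Q^{3/2}$. Together
with (\ref{low}), this gives
\[
A\le4\int_0^{Q^{3/2}}\mu(v)\frac{dv}v
+4\int_{Q^{3/2}}^\infty F(b)\frac{db}b=O(\ell^8/\omega).
\]
For large $\ell$ this contradicts $A=\ell^9/\omega$.
\end{proof}

Now let $n$ be any large integer. Let $d$ be the least integer with
$d\ge\omega n/(2\ell^9)$ such that $64Q^6$ divides $n-d$. By Lemmas
\ref{random} and \ref{weight}, the construction gives a matrix $H_1$
with $n-d$ columns and $d_P(H_1)>d$. Let $H$ be the direct sum of $H_1$
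and the $(d-1)\times d$ matrix whose rows are the edges of a path.

The pseudo-codewords of $H$ are the vectors $(\x,t\one)$ with
$\x\in K(H_1)$ and $t\ge0$. If $\x\ne\mathbf0$, then
\[
d\,(\|\x\|_2^2+t^2d)<\|\x\|_1^2+t^2d^2\le(\|\x\|_1+td)^2,
\]
so the pseudo-weight exceeds $d$. The remaining pseudo-codewords are
the multiples of the codeword $(\mathbf0,\one)$, which has weight $d$.
Thus the minimum distance and $d_P(H)$ both equal $d$, and
$B_P(H)=A_d=1$. The matrix $H$ has at most $(1+51\omega)n$ rows and
binary rank at most $42\omega n$. For small $\varepsilon$ we have
$\omega/(2\ell^9)\ge\varepsilon/\ln^{10}(1/\varepsilon)$. This proves
Theorem \ref{lower}.

\section{Conclusions}

In this correspondence, we have shown that asymptotically optimal LP
decoding of long good codes on the AWGN channel requires more parity
checks than code bits, by a constant fraction. For every fixed rate and
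small relative distance $\delta$, the least possible fraction is
$\delta$ up to powers of $\ln(1/\delta)$, and LDPC codes attain it to
this accuracy.

Several problems remain. The logarithmic gap in Corollary \ref{rho} is
open. The matrices of Theorem \ref{lower} are random and have very
large, though bounded, row weights, so explicit and smaller examples
would be of interest. Finally, Theorem \ref{upper} excludes linear
pseudo-weight only when $k\ge n^{1-o(1)}$. We do not know whether
$d_P(H)\ge\delta n$ forces $m\ge n+c(\delta)k$, with $c(\delta)>0$, for
every sufficiently large dimension $k$.

\end{document}
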